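# SECANT PRECONDITIONERS WITHOUT VANISHING FORCING TERMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the inexact-Newton method of Martínez, which first tries the increment given by a secant preconditioner and calls an iterative linear method only if that increment fails a fixed residual test. The known proof of superlinear convergence needs forcing terms $\theta_k\to0$ and bounds on the preconditioners and their inverses. We prove that least-change updates of the inverse need neither hypothesis. Near a nonsingular solution, under the usual Lipschitz conditions, any constant forcing term in $(0,1)$ and any initial preconditioner give superlinear convergence with finitely many calls to the linear method. For Broyden's second update, and for BFGS and DFP in the positive definite case, we characterize the forcing sequences that guarantee this, among those that are no smaller than the test tolerance and have summable partial products. For nondecreasing sequences the condition is $\sum(1-\theta_k)^2=\infty$. For Broyden's first update and PSB with an arbitrary initial matrix, not even exact solves guarantee that the trial increment is ever accepted.

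## 1. INTRODUCTION

Consider the nonlinear system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J(x)$. An inexact-Newton method sets $x_{k+1}=x_k+s_k$, where $s_k$ is produced by an iterative linear method and satisfies

$$|J(x_k)s_k+F(x_k)|\le\theta_k|F(x_k)|. \tag{1.2}$$

The numbers $\theta_k\in(0,1)$ are the forcing terms. Dembo, Eisenstat, and Steihaug [6] showed that the method converges locally if they stay away from $1$. They also showed that convergence is superlinear exactly when the relative residuals actually attained tend to zero. The usual way to secure this is to let $\theta_k\to0$ (see [10]), at the price of ever more accurate linear solves.

Successive Newton systems are related, so it is natural to precondition them with matrices $H_k=B_k^{-1}$ that satisfy the secant equation

$$H_{k+1}y_k=s_k,\qquad y_k=F(x_{k+1})-F(x_k). \tag{1.3}$$

The idea goes back to Nazareth and Nocedal [18] and Nash [17], and its convergence theory is due to Martínez [14, 15]. In [15] the trial point $z_k=x_k-H_kF(x_k)$ is accepted if its increment satisfies (1.2) with a fixed tolerance $\theta$. Otherwise the linear method is run until (1.2) holds with the tolerance $\theta_k$. Martínez proved that, if $\theta_k\to0$, the Dennis-Moré condition [7] holds, and $|B_k|$ and $|B_k^{-1}|$ are bounded, then convergence is superlinear and all but finitely many trial points are accepted. Other stopping tests and damped steps were treated in [16], and the quality of Broyden-type preconditioners was studied in [2].

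The conclusion of this theorem is that the linear method is eventually never called. Yet one of its hypotheses concerns the limiting accuracy of that same method. This suggests the question of the present paper: *how accurate must the linear method be in order to make itself unnecessary?*

The hypothesis $\theta_k\to0$ is essential to the proof in [15]. It makes the rejected iterations superlinear, and acceptance is deduced from this. Without it, the Dennis-Moré condition describes the preconditioner along $s_k$, which need not be close to either the Newton increment or the trial increment. The same difficulty separates our setting from other safeguarded quasi-Newton methods, such as those of Byrd and Nocedal [5], Themelis and Patrinos [19], and An [1]. Their secant pairs lie along the quasi-Newton direction, whereas here the update never sees a rejected direction. Birgin and Martínez [3] accelerate residual methods by multipoint secant steps, but their superlinear convergence theorem concerns the unaccelerated iteration.

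Our argument rests on a consequence of (1.3):

$$z_{k+1}-z_k=-(H_{k+1}-H_k)F(x_k).$$

If the preconditioners change slowly, the trial points hardly move. They nevertheless converge to the solution. So, if the residuals decrease fast enough, the trial points must already be much closer to the solution than the iterates are.

All our results concern a nonsingular solution at which $J$ is Lipschitz. In §2 we turn the observation above into an alternative, valid for bounded and slowly changing secant preconditioners. In §3 we apply it to least-change updates of the inverse. If the errors are square summable and the residual grows by at most a bounded factor per iteration, then convergence is either superlinear or so slow that $\sum_k(k^{-1}\log|F(x_k)|)^2<\infty$.

In §4 we answer the question above for forcing terms $\theta_k\ge\theta$ with $\sum_k\theta_0\cdots\theta_k<\infty$. We give a condition that is sufficient for all least-change updates of the inverse, and both necessary and sufficient for Broyden's second update, BFGS and DFP. For example, $\theta_k=1-(1-\theta)(k+1)^{-\nu}$, with $0\le\nu<1$, guarantees local superlinear convergence for these three updates if and only if $\nu\le1/2$. So the forcing terms may even tend to $1$. In §5 we show that, for Broyden's first update and PSB, the bound on $|B_k^{-1}|$ cannot be dropped. Conclusions are drawn in §6.

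## 2. SAFEGUARDED SECANT ITERATIONS

We write $|\cdot|$ for a norm on $\mathbb R^n$ and for the induced matrix norm. We put $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. "Superlinear" means Q-superlinear. An iteration that reaches the solution stops, so we consider only infinite sequences with $F_k\ne0$.

**Assumption 1.** The function $F$ is $C^1$ on an open ball $\Omega$ centered at $x_*$, $F(x_*)=0$, the matrix $J_*=J(x_*)$ is nonsingular, and

$$|J(x)-J_*|\le L|x-x_*|\qquad(x\in\Omega). \tag{2.1}$$

With $\sigma(x,z)=\max\{|x-x_*|,|z-x_*|\}$, integration gives

$$|F(z)-F(x)-J_*(z-x)|\le L\,\sigma(x,z)\,|z-x|. \tag{2.2}$$

After shrinking $\Omega$, we may suppose that $J(x)^{-1}$ is bounded on $\Omega$ and that, for some $\mu>0$,

$$\mu^{-1}|x-x_*|\le|F(x)|\le\mu|x-x_*|\qquad(x\in\Omega). \tag{2.3}$$

If $|J(x)s+F(x)|\le\eta|F(x)|$ with $\eta\le1$, then $|s|\le2|J(x)^{-1}||F(x)|$. So, by (2.1)–(2.3), there exist $r,c_0>0$ such that, whenever also $x\in\Omega$ and $|F(x)|\le r$,

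$$x+s\in\Omega\quad\text{and}\quad|F(x+s)|\le(\eta+c_0|F(x)|)\,|F(x)|. \tag{2.4}$$

**Algorithm 2.1.** Let $\theta\in(0,1)$, $\theta_k\in(0,1)$, $x_0$ and $H_0$ be given. For $k=0,1,2,\dots$:

*Step 1.* Compute $z_k=x_k-H_kF_k$.

*Step 2.* If

$$|J(x_k)(z_k-x_k)+F_k|\le\theta|F_k|, \tag{2.5}$$

call the iteration *accepted*, set $x_{k+1}=z_k$, and go to Step 4.

*Step 3.* Call the iteration *rejected*. Choose any $s_k$ that satisfies (1.2), and set $x_{k+1}=x_k+s_k$.

*Step 4.* Compute $H_{k+1}$.

This is Algorithm 2.1 of [15] without the requirements $\theta_k<\theta$ and $\theta_k\to0$. We allow $H_k$ to be singular. If the preconditioner is given as a matrix $B_k$, then $H_k=B_k^{-1}$, and an iteration with singular $B_k$ counts as rejected. A *run* is any sequence that the algorithm can generate.

The results of §§2 and 3 use almost nothing about Step 3. We call $(x_k,H_k)$ a *safeguarded sequence* if

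- $x_k\to x_*$;
- the ratios $|F_{k+1}|/|F_k|$ are bounded;
- $x_{k+1}=z_k$ whenever the test holds.

The test may be either (2.5) or its derivative-free version

$$|F(z_k)|\le\theta|F_k|. \tag{2.6}$$

By (2.4), every run of Algorithm 2.1 that converges to $x_*$ is a safeguarded sequence. Define

$$t_k=\frac{|F_{k+1}|}{|F_k|},\qquad a_k=\frac{|J_*(z_k-x_*)|}{|F_k|},\qquad d_k=\frac{|J_*(z_{k+1}-z_k)|}{|F_k|}.$$

Thus $a_k$ measures the error of the trial point and $d_k$ measures its movement.

**Lemma 2.1.** *For all $k$,*

$$z_{k+1}-z_k=(s_k-H_{k+1}y_k)-(H_{k+1}-H_k)F_k \tag{2.7}$$

*and*

$$|a_k-t_ka_{k+1}|\le d_k. \tag{2.8}$$

*Proof.* For (2.7), write $z_{k+1}=x_k+s_k-H_{k+1}(F_k+y_k)$. Since $t_ka_{k+1}=|J_*(z_{k+1}-x_*)|/|F_k|$, (2.8) is the triangle inequality. □

The next theorem is the basis of all our convergence results.

**Theorem 2.1.** *Suppose that Assumption 1 holds, that $(x_k,H_k)$ is a safeguarded sequence, that $|H_k|$ is bounded, and that $d_k\to0$.*

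(i) *If finitely many iterations are rejected, then $t_k=O(d_k)$ and convergence is superlinear.*

(ii) *If infinitely many iterations are rejected, then there exist $k_0$, $\alpha\in(0,1]$ and $\beta>0$ such that no two consecutive iterations after $k_0$ are accepted and*

$$|F_m|\ge\alpha\exp\Big(-\beta\sum_{i=k}^{m-1}d_i\Big)|F_k|\qquad(m\ge k\ge k_0). \tag{2.9}$$

*Proof.* By (2.3) and the bound on $H_k$, we have $|z_k-x_*|=O(|F_k|)$. So $(a_k)$ is bounded and $z_k\to x_*$. By (2.1) and (2.2),

$$J(x_k)(z_k-x_k)+F_k=J_*(z_k-x_*)+O(|F_k|^2),$$

$$F(z_k)=J_*(z_k-x_*)+O(|z_k-x_*|^2).$$

Hence, for either test, there exist $\varepsilon_k\to0$ such that, for large $k$,

$$k\text{ accepted}\ \Longrightarrow\ a_k\le\theta+\varepsilon_k\ \text{ and }\ t_k\le(1+\varepsilon_k)a_k, \tag{2.10}$$

$$k\text{ rejected}\ \Longrightarrow\ a_k\ge\theta-\varepsilon_k. \tag{2.11}$$

In case (i), (2.8) and (2.10) give

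$$a_k\le d_k+(1+\varepsilon_k)(\theta+\varepsilon_{k+1})a_k$$

for large $k$. Since $\theta<1$, we obtain $a_k=O(d_k)$ and then $t_k=O(d_k)$. By (2.3), convergence is superlinear.

In case (ii), let $\Gamma\ge1$ be a bound for the $t_k$, and put $\gamma=\theta/(2\Gamma)$. Let $k$ be large. If iteration $k$ is rejected, then (2.8) and (2.11) give

$$a_{k+1}\ge(\theta-\varepsilon_k-d_k)/\Gamma\ge\gamma.$$

If it is accepted and $a_k\ge\gamma$, then (2.8) and (2.10) give

$$a_{k+1}\ge\frac{1-d_k/\gamma}{1+\varepsilon_k}>\theta+\varepsilon_{k+1}.$$

In the latter case $a_{k+1}\ge\gamma$, and iteration $k+1$ is rejected by (2.10).

Starting from a sufficiently late rejection, we conclude by induction that $a_k\ge\gamma$ for all $k\ge k_0$, and that every acceptance after $k_0$ is followed by a rejection. We may also suppose that $d_k\le\gamma/2$ for $k\ge k_0$. Then, by (2.8),

$$t_ka_{k+1}\ge a_k(1-d_k/\gamma)\ge a_k\exp(-2d_k/\gamma).$$

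Multiplying these inequalities, we obtain (2.9) with $\alpha=\gamma/\sup_ka_k$ and $\beta=2/\gamma$. □

**Corollary 2.1.** *Suppose that Assumption 1 holds and that a safeguarded sequence converges R-linearly. Assume that $|H_k|$ is bounded, $|H_{k+1}-H_k|\to0$, and $|s_k-H_{k+1}y_k|=o(|F_k|)$. Then finitely many iterations are rejected and convergence is superlinear.*

*Proof.* By (2.7), $d_k\to0$. So (2.9) would imply $\liminf|F_k|^{1/k}\ge1$, which contradicts R-linear convergence. □

*Remark.* It follows that Theorems 3.3 and 3.4 of [15] remain true when the requirement $\theta_k\to0$ is deleted. Under their other hypotheses, convergence is linear, $|B_k|$ and $|B_k^{-1}|$ are bounded, and $|B_{k+1}s_k-y_k|=o(|s_k|)$. Moreover, $|B_{k+1}-B_k|\to0$ by [15, Theorem 3.2], whose proof does not use $\theta_k\to0$. So Corollary 2.1 applies.

## 3. LEAST-CHANGE PRECONDITIONERS

We use the least-change framework of [14, 15]; see also [8, 9]. Let $G:\Omega\to\mathbb R^{n\times n}$ be the computed part of the preconditioner, and suppose that

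$$|G(x)-G(x_*)|\le L|x-x_*|\qquad(x\in\Omega). \tag{3.1}$$

The *unstructured* case is $G=0$. An update is in *inverse form* if $H_k=G(x_k)+E_k$, and in *direct form* if $B_k=G(x_k)+E_k$.

For $x,z\in\Omega$, let $V(x,z)$ be an affine space of matrices $E$ that satisfy, respectively,

$$(G(z)+E)(F(z)-F(x))=z-x\qquad\text{or}\qquad(G(z)+E)(z-x)=F(z)-F(x).$$

Let $\langle\cdot,\cdot\rangle_{xz}$ be a scalar product on matrices, with norm $\|\cdot\|_{xz}$. The matrix $E_{k+1}$ is the orthogonal projection of $E_k$ on $V(x_k,x_{k+1})$ for $\langle\cdot,\cdot\rangle_{x_kx_{k+1}}$. We also fix a scalar product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$, and make the two assumptions of [15, §3].

**Assumption 2.** There exist $E_*$ and $c_1$ such that every $V(x,z)$ contains a matrix $E(x,z)$ with $\|E(x,z)-E_*\|\le c_1\sigma(x,z)$.

**Assumption 3.** There exists $c_2$ such that, for all $x,z\in\Omega$ and all $E$,

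$$(1+c_2\sigma(x,z))^{-1}\|E\|\le\|E\|_{xz}\le(1+c_2\sigma(x,z))\|E\|.$$

Put $\bar J=\int_0^1J(x+\tau(z-x))\,d\tau$. The classical updates correspond to the following choices [8, 9].

| Update | Form | $V(x,z)$ | Norm of $E$ |
|---|---|---|---|
| Broyden's second | inverse | all secant matrices | $\lVert E\rVert_F$ |
| BFGS | inverse | the symmetric ones | $\lVert\bar J^{1/2}E\bar J^{1/2}\rVert_F$ |
| Broyden's first | direct | all secant matrices | $\lVert E\rVert_F$ |
| PSB | direct | the symmetric ones | $\lVert E\rVert_F$ |
| DFP | direct | the symmetric ones | $\lVert\bar J^{-1/2}E\bar J^{-1/2}\rVert_F$ |

For the symmetric updates it is understood that $J(x)$, $G(x)$ and $E_0$ are symmetric. For BFGS and DFP, $J_*$ is also positive definite. In all five cases Assumptions 2 and 3 follow from (2.1) and (3.1) when $\Omega$ is small. One takes $E(x,z)=\bar J^{-1}-G(z)$ or $\bar J-G(z)$, and defines $\|\cdot\|$ by replacing $\bar J$ with $J_*$. BFGS with $G(x)=C(x)^{-1}$ is the augmented BFGS preconditioner of [15, §4].

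The following lemma is a form of the bounded deterioration argument of [4]. Related estimates with square-summable errors appear in [11] and [1]. We write $\sigma_k=\sigma(x_k,x_{k+1})$.

**Lemma 3.1.** *Suppose that Assumptions 2 and 3 hold and that $\sum\sigma_k^2<\infty$. Then, for every $E_0$, the sequence $(E_k)$ is bounded and $\sum\|E_{k+1}-E_k\|^2<\infty$.*

*Proof.* Write $\langle\cdot,\cdot\rangle_k$ for the scalar product of iteration $k$. Put $D_k=E_{k+1}-E_k$, $\bar E_k=E(x_k,x_{k+1})$ and $u_k=\|E_k-E_*\|$. By Assumption 3 and polarization, there exists $c_3$ such that

$$|\langle D,E\rangle_k-\langle D,E\rangle|\le c_3\sigma_k\|D\|\|E\|$$

for all $D$ and $E$. The projection property gives $\langle D_k,E_{k+1}-\bar E_k\rangle_k=0$. So, by Assumption 2, for some $c_4$,

$$|\langle D_k,E_{k+1}-E_*\rangle|\le c_3\sigma_k\|D_k\|(u_{k+1}+c_1\sigma_k)+c_1\sigma_k\|D_k\|\le c_4\sigma_k\|D_k\|(1+u_{k+1}).$$

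Now $u_k^2=u_{k+1}^2-2\langle D_k,E_{k+1}-E_*\rangle+\|D_k\|^2$, and

$$2c_4\sigma_k\|D_k\|(1+u_{k+1})\le\tfrac12\|D_k\|^2+4c_4^2\sigma_k^2(1+u_{k+1}^2).$$

Therefore,

$$(1-4c_4^2\sigma_k^2)(1+u_{k+1}^2)+\tfrac12\|D_k\|^2\le1+u_k^2. \tag{3.2}$$

Since $\sum\sigma_k^2<\infty$, (3.2) shows that $(u_k)$ is bounded. Summing (3.2) then gives $\sum\|D_k\|^2<\infty$. □

**Theorem 3.1.** *Suppose that Assumptions 1–3 and (3.1) hold. Let $(x_k,H_k)$ be a safeguarded sequence with least-change preconditioners and $\sum|x_k-x_*|^2<\infty$. If the update is in direct form, assume also that $B_k^{-1}$ exists and is bounded for large $k$. Then $|H_k|$ is bounded and $\sum d_k^2<\infty$. Moreover, either finitely many iterations are rejected and convergence is superlinear, or*

$$\sum_{k\ge1}\Big(\frac{\log|F_k|}{k}\Big)^2<\infty. \tag{3.3}$$

*Proof.* We discard the finitely many indices, if any, for which $H_k$ is not defined. By Lemma 3.1 and (3.1), the matrices $G(x_k)+E_k$ are bounded and have square-summable increments. In the direct case, the identity

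$$H_{k+1}-H_k=-H_{k+1}(B_{k+1}-B_k)H_k$$

transfers the second property to $(H_k)$. In both cases $H_{k+1}y_k=s_k$. So (2.7) gives $d_k\le|J_*||H_{k+1}-H_k|$, and $\sum d_k^2<\infty$.

Theorem 2.1 now applies. In its case (ii), for large $m$,

$$0\le-\log|F_m|\le\text{const}+\beta\sum_{i<m}d_i.$$

Hardy's inequality [12, Theorem 326] states that $\sum_{m\ge1}(m^{-1}\sum_{i<m}d_i)^2\le4\sum d_i^2$, and (3.3) follows. □

In particular, if $|F_k|=O(e^{-c\sqrt k})$ for some $c>0$, then the errors are square summable and (3.3) fails. Any safeguard that secures this sublinear rate therefore yields superlinear convergence. The safeguard need not involve the Newton equation at all, as the next result shows.

**Corollary 3.1.** *Let $g:\mathbb R^n\to\mathbb R^n$ be a contraction for $|\cdot|$, and suppose that $F(x)=x-g(x)$ satisfies Assumption 1 at the fixed point. Set $x_{k+1}=z_k$ if (2.6) holds and $x_{k+1}=g(x_k)$ otherwise, and let*

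$$H_{k+1}=H_k+\frac{(s_k-H_ky_k)y_k^{\mathsf T}}{y_k^{\mathsf T}y_k}.$$

*Then, for every $x_0$ and every $H_0$, finitely many iterations are rejected and $x_k\to x_*$ superlinearly.*

*Proof.* Let $\eta<1$ be the contraction constant. Then

$$|F(g(x))|=|g(x)-g(g(x))|\le\eta|F(x)|.$$

So $t_k\le\max\{\theta,\eta\}<1$, and in particular $y_k\ne0$. Since $|x-x_*|\le|F(x)|/(1-\eta)$, convergence is R-linear. The update is Broyden's second, and Theorem 3.1 applies to the tail of the sequence. □

For comparison, the superlinear convergence theorem for safeguarded Broyden directions in [19, Theorem VI.8] assumes that $(H_k)$ is bounded. That theorem does, however, allow nonisolated solutions, which we do not.

## 4. THE CONDITION ON THE FORCING TERMS

We return to Algorithm 2.1. Put $\Theta_0=1$ and $\Theta_k=\theta_0\cdots\theta_{k-1}$. In this section we suppose that

$$\theta\le\theta_k<1\quad\text{for all }k,\qquad\sum_k\Theta_k<\infty. \tag{4.1}$$

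The second requirement will ensure local convergence. The first costs nothing in the positive results, because a run with forcing terms $\theta_k$ is also a run with forcing terms $\max\{\theta,\theta_k\}$.

Given $\varepsilon\in(0,1)$, let $m_0=0$, and let $m_{j+1}$ be the first $m>m_j$ with $\Theta_m\le\varepsilon\Theta_{m_j}$. The block $I_j=\{m_j,\dots,m_{j+1}-1\}$ has length $\ell_j(\varepsilon)=m_{j+1}-m_j$. This is the number of iterations that the forcing terms allow for reducing the residual by one more factor $\varepsilon$. Our condition is

$$\sum_j\frac1{\ell_j(\varepsilon)}=\infty\qquad\text{for every }\varepsilon\in(0,1). \tag{4.2}$$

Every constant sequence in $[\theta,1)$ satisfies (4.1) and (4.2). For later use, put $\delta_k=\log(1/\theta_k)$ and $\Lambda_j=\sum_{k\in I_j}\delta_k$. By (4.1) and the minimality of $m_{j+1}$,

$$\log(1/\varepsilon)\le\Lambda_j\le\Lambda\equiv\log(1/(\varepsilon\theta)). \tag{4.3}$$

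**Lemma 4.1.** *Suppose that Assumption 1 and (4.1) hold. There exists $\rho>0$, independent of the preconditioners, such that every run with $|x_0-x_*|\le\rho$ stays in $\Omega$ and satisfies*

$$|F_m|\le2(\Theta_m/\Theta_k)|F_k|\qquad(m\ge k\ge0). \tag{4.4}$$

*In particular, $\sum|x_k-x_*|=O(|x_0-x_*|)$.*

*Proof.* Choose $\rho$ so small that $x_0\in\Omega$, $2|F_0|\le r$, and

$$\prod_i(1+2c_0\Theta_i|F_0|/\theta)\le2.$$

Since $\theta\le\theta_i$, both accepted and rejected increments satisfy (1.2). So, if $x_i\in\Omega$ and $|F_i|\le2\Theta_i|F_0|$, then (2.4) gives $x_{i+1}\in\Omega$ and

$$t_i\le\theta_i(1+2c_0\Theta_i|F_0|/\theta).$$

By induction, these inequalities hold for all $i$. Their product over $k\le i<m$ gives (4.4). The last assertion follows from (2.3) and (4.1). □

The next two theorems answer the question posed in the introduction.

**Theorem 4.1.** *Suppose that Assumptions 1–3, (3.1), (4.1) and (4.2) hold. Consider a run of Algorithm 2.1 with least-change preconditioners and $|x_0-x_*|\le\rho$, where $\rho$ is given by Lemma 4.1. Assume one of the following:*

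(a) *the update is in inverse form, and $E_0$ is arbitrary;*

(b) *the update is unstructured DFP, and $B_0$ is symmetric and positive definite;*

(c) *the update is in direct form, and $B_k^{-1}$ exists and is bounded for large $k$.*

*Then finitely many iterations are rejected and $x_k\to x_*$ superlinearly.*

*Proof.* By Lemma 4.1, $\sum\sigma_k<\infty$. We first reduce (b) to (c). The DFP update is $B_{k+1}=\Phi_k(B_k)$, where

$$\Phi_k(B)=W_kBW_k^{\mathsf T}+\frac{y_ky_k^{\mathsf T}}{s_k^{\mathsf T}y_k},\qquad W_k=I-\frac{y_ks_k^{\mathsf T}}{s_k^{\mathsf T}y_k}.$$

Let $\bar J_k$ be the mean Jacobian between $x_k$ and $x_{k+1}$. Then $\Phi_k(\bar J_k)=\bar J_k$. Hence $B\succeq\lambda\bar J_k$, with $0<\lambda\le1$, implies $\Phi_k(B)\succeq\lambda\bar J_k$. By (2.1), for some $c$,

$$(1+c\sigma_k)^{-1}J_*\preceq\bar J_k\preceq(1+c\sigma_k)J_*.$$

So, if $B_0\succeq\lambda_0J_*$ with $0<\lambda_0\le1$, induction gives $B_k\succeq\lambda_0\prod_{i<k}(1+c\sigma_i)^{-2}J_*$. Thus $B_k^{-1}$ is bounded.

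In all cases, Theorem 3.1 shows that $|H_k|$ is bounded and $\sum d_k^2<\infty$. Suppose that infinitely many iterations are rejected. Take $\alpha$, $\beta$ and $k_0$ from Theorem 2.1, and form the blocks for $\varepsilon=\alpha e^{-\beta}/2$. If $m_j\ge k_0$, then (2.9) and (4.4) give

$$\alpha\exp\Big(-\beta\sum_{i\in I_j}d_i\Big)\le\frac{|F_{m_{j+1}}|}{|F_{m_j}|}\le2\varepsilon=\alpha e^{-\beta}.$$

So $\sum_{i\in I_j}d_i\ge1$. By the Cauchy-Schwarz inequality, $\sum_{i\in I_j}d_i^2\ge1/\ell_j(\varepsilon)$. Summing over $j$ contradicts (4.2). Therefore case (i) of Theorem 2.1 holds. □

*Remark.* Part (a) covers the augmented BFGS preconditioner when $C(x)^{-1}$ satisfies (3.1). It removes from [15, Theorem 4.2] both the requirement $\theta_k\to0$ and the hypothesis that some $E_k$ is close to $E_*$. The matrices $C(x_k)^{-1}+E_k$ may be indefinite or singular.

In the examples that follow, $n=2$, the norm is Euclidean, $G=0$, and $y_k=s_k$. Put $P_k=I-s_ks_k^{\mathsf T}/s_k^{\mathsf T}s_k$. Let $M_k$ be the matrix that is updated, namely $H_k$ in inverse form and $B_k$ in direct form. The five updates then reduce to

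$$M_{k+1}-I=\begin{cases}(M_k-I)P_k&\text{(Broyden's two updates)},\\ P_k(M_k-I)P_k&\text{(BFGS, DFP, PSB)}.\end{cases} \tag{4.5}$$

We use the familiar fact that projections on a slowly turning line rotate a vector with little loss of length (see, for example, [13]).

**Theorem 4.2.** *Suppose that (4.1) holds and (4.2) fails. Let $F(x)=x$ on $\mathbb R^2$, with the Euclidean norm, and consider the unstructured version of Broyden's second update, BFGS or DFP. There is a symmetric positive definite initial preconditioner for which there are runs, with $|x_0|$ arbitrarily small, such that every iteration is rejected and $|x_{k+1}|=\theta_k|x_k|$ for all $k$.*

*Proof.* Fix $\varepsilon$ such that $S=\sum1/\ell_j<\infty$. For $k\in I_j$, let $\omega_k=\Lambda_j/\ell_j$ be the mean of the $\delta_i$ over $I_j$. Put $b_k=\sum_{i<k}(\delta_i-\omega_i)$, which vanishes at the start of each block. By (4.3),

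$$\sum\omega_k^2\le\Lambda^2S,\qquad|b_k|\le\Lambda.$$

Let $p\in(0,1/2]$ be a parameter, and put $p_k=pe^{b_k-\Lambda}$. Then

$$pe^{-2\Lambda}\le p_k\le p,\qquad\theta_kp_{k+1}=e^{-\omega_k}p_k.$$

Define the angles

$$\alpha_k=\arcsin p_k,\qquad\varphi_k=\alpha_k-\arcsin(\theta_kp_{k+1}),\qquad\tau_k=\sum_{i<k}\varphi_i.$$

Since $\arcsin$ has Lipschitz constant less than $2$ on $[0,1/2]$, we have $0\le\varphi_k\le2p\omega_k$. Also $\varphi_k\le\pi/6$. So, with $D=4\Lambda^2S$, the numbers $\gamma_k=\prod_{i<k}\cos\varphi_i$ satisfy

$$1\ge\gamma_k\ge\gamma_k^2\ge1-\sum_i\varphi_i^2\ge1-Dp^2. \tag{4.6}$$

For an arbitrary $R>0$, put

$$v_k=(\cos\tau_k,\ \sin\tau_k)^{\mathsf T},\qquad x_k=R\,\Theta_k\,(\sin(\tau_k+\alpha_k),\ -\cos(\tau_k+\alpha_k))^{\mathsf T}.$$

Then $|x_{k+1}|=\theta_k|x_k|$, so $s_k=x_{k+1}-x_k$ is nonzero and satisfies (1.2). Moreover, $v_k^{\mathsf T}x_k=p_k|x_k|$, and

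$$v_{k+1}^{\mathsf T}x_k=|x_k|\sin(\alpha_k-\varphi_k)=\theta_kp_{k+1}|x_k|=v_{k+1}^{\mathsf T}x_{k+1}.$$

Thus $s_k$ is orthogonal to $v_{k+1}$. Hence $P_k=v_{k+1}v_{k+1}^{\mathsf T}$ and $P_kv_k=(\cos\varphi_k)v_{k+1}$. By (4.5), the following sequences obey the respective updates:

$$\begin{aligned}H_k&=I+p^{-2}\gamma_k\,v_0v_k^{\mathsf T}&&\text{(Broyden's second)},\\ H_k&=I+p^{-2}\gamma_k^2\,v_kv_k^{\mathsf T}&&\text{(BFGS)},\\ B_k&=I-(1-p^2)\gamma_k^2\,v_kv_k^{\mathsf T}&&\text{(DFP)}.\end{aligned}$$

Each starts from a symmetric positive definite matrix that does not depend on $R$.

In each case $H_k-I$ equals $K_k$ times a unit vector times $v_k^{\mathsf T}$. By (4.6), $K_k\ge p^{-2}-D$ in the first two cases. In the third,

$$K_k=\frac1{1-(1-p^2)\gamma_k^2}-1\ge\frac1{(1+D)p^2}-1.$$

Therefore,

$$\frac{|z_k|}{|x_k|}=K_kp_k\ge K_k\,pe^{-2\Lambda},$$

and the right-hand side exceeds $1$ for all $k$ if $p$ is small enough. For $F(x)=x$, the test (2.5) reads $|z_k|\le\theta|x_k|$. So it fails at every iteration, and the sequence is a run. □

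For BFGS and DFP, both $H_k$ and $H_k^{-1}$ are bounded and positive definite in these runs. The failure is due to the forcing terms alone.

**Corollary 4.1.** *Suppose that (4.1) holds. Consider the unstructured version of Broyden's second update, BFGS or DFP, with a positive definite initial matrix in the last two cases. Local superlinear convergence with finitely many rejections is guaranteed, for all problems admitted in §3 and all such initial matrices, if and only if (4.2) holds. If $(\theta_k)$ is nondecreasing, (4.2) is equivalent to*

$$\sum_k(1-\theta_k)^2=\infty. \tag{4.7}$$

*Proof.* The first assertion combines Theorems 4.1 and 4.2. For the second, note that $1-\theta_k\le\delta_k\le(1-\theta_k)/\theta$. By (4.3) and the Cauchy-Schwarz inequality,

$$\sum_{k\in I_j}\delta_k^2\ge\log^2(1/\varepsilon)/\ell_j,$$

so (4.2) implies (4.7). Conversely, if $(\delta_k)$ is nonincreasing, then $\delta_k\le\Lambda/\ell_j$ for $k\in I_{j+1}$. Hence $\sum_{k\in I_{j+1}}\delta_k^2\le\Lambda^2/\ell_j$, and (4.7) implies (4.2). □

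The sequence $\theta_k=1-(1-\theta)(k+1)^{-\nu}$ satisfies (4.1) for $0\le\nu<1$, and it satisfies (4.7) exactly when $\nu\le1/2$. For $1/2<\nu<1$, the runs of Theorem 4.2 have $-\log|F_k|$ of order $k^{1-\nu}$. So the exponent $1/2$ in the rate $e^{-c\sqrt k}$ of §3 cannot be lowered.

## 5. DIRECT UPDATES WITH UNBOUNDED INVERSES

The bound on $|B_k^{-1}|$ in Theorem 4.1(c), as in [15], is a hypothesis on the run and not on the data. The concluding section of [15] warns that a poor start might lead to nearly singular preconditioners. We have seen that inverse updates and unstructured DFP need no such hypothesis. We now show that the other two classical updates do, however accurate the linear method is.

**Theorem 5.1.** *Consider the unstructured version of Broyden's first update or PSB on $\mathbb R^2$, with the Euclidean norm and any $\theta\in(0,1)$.*

(a) *Let $F(x)=x$, let $\theta_k\in(0,1)$ be arbitrary, and let $\delta>0$. There is a run with $|x_0|\le\delta$ and $|B_0-I|\le1+\delta$ in which $x_k\to0$, every $B_k$ is nonsingular, every iteration is rejected, and $|x_{k+1}|\ge\theta_k|x_k|/4$.*

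(b) *There is a gradient mapping $F$ that satisfies Assumption 1, with $x_*=0$ and $J_*=I$, and has the following property. For every $\delta>0$ there is a run with $|x_0|\le\delta$ and $|B_0-I|\le1+\delta$ in which $x_k\to0$, every $B_k$ is nonsingular, and every iteration is rejected, although Step 3 solves the Newton equation exactly.*

*Proof.* (a) Let $0<\psi\le1/2$, $\psi_k=2^{-k}\psi$, and

$$v_k=(\cos\psi_k,\ -\sin\psi_k)^{\mathsf T},\qquad w_k=(\sin\psi_{k+1},\ \cos\psi_{k+1})^{\mathsf T}.$$

Take $0<R_0\le\min\{\delta,1\}$ and $R_{k+1}=\theta_kR_k/2$, and define

$$x_k=\sum_{i\ge k}(R_i-R_{i+1})w_i.$$

The $w_i$ are unit vectors whose second components exceed $1/2$. So $R_k/2\le|x_k|\le R_k$, and

$$\theta_k|x_k|/4\le|x_{k+1}|\le\theta_k|x_k|.$$

For $i\ge k$ we have $v_k^{\mathsf T}w_i=-\sin(\psi_k-\psi_{i+1})\le-\sin(\psi_k/2)$. Hence

$$|v_k^{\mathsf T}x_k|\ge\sin(\psi_k/2)\,|x_k|. \tag{5.1}$$

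The increment $s_k$ is a nonzero multiple of $w_k$, which is orthogonal to $v_{k+1}$. So $P_kv_k=(\cos\psi_{k+1})v_{k+1}$. The numbers $\kappa_k=\psi_k/\sin\psi_k\ge1$ satisfy $\kappa_{k+1}=\kappa_k\cos\psi_{k+1}$. By (4.5), with $e=(1,0)^{\mathsf T}$, the sequences

$$B_k=I-\kappa_k\,e\,v_k^{\mathsf T}\quad\text{(Broyden's first)},\qquad B_k=I-\kappa_k^2\,v_kv_k^{\mathsf T}\quad\text{(PSB)}$$

obey the respective updates. If $\psi$ is small, then $|B_0-I|\le1+\delta$.

In the first case, $\det B_k=1-\psi_k\cot\psi_k\in(0,\psi_k^2/2]$, and the Sherman-Morrison formula gives

$$|z_k|=\frac{\kappa_k}{\det B_k}\,|v_k^{\mathsf T}x_k|\ge\frac2{\psi_k^2}\,|v_k^{\mathsf T}x_k|.$$

In the second case, $\det B_k=1-\kappa_k^2\ne0$. Since $\sin^2\psi_k\ge\psi_k^2-\psi_k^4/3$,

$$|z_k|=\frac{\psi_k^2}{\psi_k^2-\sin^2\psi_k}\,|v_k^{\mathsf T}x_k|\ge\frac3{\psi_k^2}\,|v_k^{\mathsf T}x_k|.$$

By (5.1) and $\psi_k\le1/2$, in both cases

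$$|z_k|\ge\frac{2\sin(\psi_k/2)}{\psi_k^2}\,|x_k|\ge\frac32\,|x_k|. \tag{5.2}$$

So every iteration is rejected, and (a) is proved.

(b) Use the same construction with $R_0=1$ and $\theta_k=R_k/10$. Then $|x_{k+1}|\le R_k|x_k|/10$ and $|s_k|\ge9|x_k|/10$. Let $N_k$ be a multiple of an orthogonal reflection such that $N_ks_k=-x_{k+1}$. It is symmetric, and

$$|N_k|=|x_{k+1}|/|s_k|\le R_k/9\le\min\{1/9,\ |x_k|\}.$$

The balls $|x-x_k|\le|x_k|/2$ are disjoint. Let $\chi$ be a smooth function that equals $1$ near $0$ and is supported in $|x|\le1/2$. Put $F=\nabla f$, where

$$f(x)=\tfrac12|x|^2+\tfrac12\sum_k\chi\Big(\frac{x-x_k}{|x_k|}\Big)(x-x_k)^{\mathsf T}N_k(x-x_k).$$

On the $k$th ball, $|F(x)-x|=O(|x|^2)$ and $|J(x)-I|=O(|x|)$, uniformly in $k$. Outside the balls, $F(x)=x$. So Assumption 1 holds with $x_*=0$ and $J_*=I$.

We have $F(x_k)=x_k$ and $J(x_k)=I+N_k$. Hence $J(x_k)s_k+F(x_k)=0$, that is, $s_k$ is the exact Newton increment. Also $y_k=s_k$, so the matrices $B_k$ and the trial points are those of part (a). By (5.2),

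$$|J(x_k)(z_k-x_k)+F_k|=|z_k+N_k(z_k-x_k)|\ge\tfrac89|z_k|-\tfrac19|x_k|>|F_k|.$$

Every iteration is therefore rejected. Finally, $x_k\to0$ and $|B_k-I|\to1$, so a sufficiently late tail of this run satisfies the required bounds. □

With constant forcing terms, the run in part (a) converges only linearly. So these two updates can lose superlinear convergence as well as eventual acceptance.

*Remark.* The constant $1$ in the bound on $|B_0-I|$ is sharp. For general $F$, (2.2) shows that $B_{k+1}-J_*$ differs from $(B_k-J_*)P_k$, or from $P_k(B_k-J_*)P_k$ in the case of PSB, by $O(\sigma_k)$. Under (4.1), Lemma 4.1 then gives

$$\|B_k-J_*\|_2\le\|B_0-J_*\|_2+O(|x_0-x_*|).$$

So, if $\|B_0-J_*\|_2<1/\|J_*^{-1}\|_2$ and $x_0$ is close enough to $x_*$, hypothesis (c) of Theorem 4.1 holds.

## 6. CONCLUSIONS

Near a nonsingular solution, the superlinear convergence of the secant-preconditioned inexact-Newton method does not depend on increasingly accurate linear solves. With a least-change update of the inverse, it is enough that the linear method reduce the residual by a fixed factor whenever it is called. The preconditioner then takes over after finitely many iterations, whatever its initial value. Even less accuracy suffices, and for the sequences and updates of Corollary 4.1 the exact limit is (4.2).

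The form of the update matters. Broyden's second update and BFGS need no control of nonsingularity. Broyden's first update and PSB can approach a singular matrix and be rejected forever, even with exact solves.

Our negative results are worst-case statements. Theorems 4.2 and 5.1(a) use the freedom that Step 3 leaves to the linear method, and Theorem 5.1 uses special initial matrices. We do not know whether, for a given problem and a given linear method, Broyden's first update can fail locally for a set of initial matrices of positive measure. We have also not studied which constant forcing term is most efficient in practice.
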